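# When Is the Spectral Stein Gradient Estimator a Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral Stein gradient estimator (SSGE) approximates the score $\nabla\log q$ one coordinate at a time, so its output need not be the gradient of any function. We ask for which distributions its large-sample limit is one. For the RBF kernel with any fixed bandwidth, in dimension $d\ge2$, and for any density with finite Fisher information, we prove that the limit is a gradient at all sufficiently large cutoffs if and only if $q$ is spherically symmetric. For compactly supported $q$, symmetry follows as soon as two nonzero terms of the spectral series, grouped by eigenvalue, are gradients. It also follows, for such $q$, if the population Stein gradient estimator is a gradient at two ridge parameters. The method gives a result of independent interest: if the Gaussian convolutions of two linearly independent, compactly supported distributions have parallel gradients, then both are radial.

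## 1. Introduction

Score estimators allow gradient-based inference with a distribution $q$ that is known only through samples. The Stein gradient estimator (Li & Turner, 2018) and SSGE (Shi et al., 2018) both treat the $d$ components of the score as separate scalar functions. This makes them cheap, since one Gram matrix serves every coordinate. It also ignores the fact that the score is *conservative*, that is, the gradient of a function.

The property matters when the estimate is used as a force, as in gradient-free Hamiltonian Monte Carlo. A conservative estimate defines a surrogate energy that the dynamics preserve, while any other does nonzero work around some closed loop. Zhou et al. (2020) pointed out the mismatch and studied matrix-valued curl-free kernels, which remove it by construction.

This leaves a question about SSGE itself. Its eigenfunctions are adapted to $q$, and its full series sums to a gradient. For which $q$ does truncation preserve that structure? Spherical symmetry is sufficient. One might expect product distributions, elliptical distributions, or distributions with a large finite symmetry group to give further examples.

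We show that there are no others. For the RBF kernel, $d\ge2$ and finite Fisher information, every non-spherical density has infinitely many cutoffs at which a rotational error survives the large-sample limit. Tail conditions give stronger conclusions, and parallel results hold for the Stein gradient estimator. The proof shows that conservative terms have potentials with common level sets, and then classifies such potentials using the theory of entire functions.

## 2. Background

We review the two estimators and fix notation.

### 2.1 The Spectral Stein Gradient Estimator

Let $q$ be a density on $\mathbb R^d$ with score $g=\nabla q/q$, and let $k$ be the RBF kernel. The operator
$$Tf(x)=\int k(x,y)f(y)q(y)\,dy$$
is compact, positive and injective on $L^2(q)$. We apply it to vector fields coordinatewise. Let $\mu_1\ge\mu_2\ge\dots>0$ be its eigenvalues and $\psi_j$ its orthonormal eigenfunctions, extended to all of $\mathbb R^d$ by $\psi_j=T\psi_j/\mu_j$. By Stein's identity, the projection of $g$ onto the first $J$ eigenfunctions is
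$$g_J=\sum_{j\le J}\beta_j\psi_j,\qquad \beta_j=-\mathbb E_q\nabla\psi_j\in\mathbb R^d. \tag{1}$$
Given i.i.d. samples $x^1,\dots,x^M$, SSGE forms $\hat g_J$ by replacing $\psi_j$ with its Nyström approximation $\hat\psi_j$, and $\mathbb E_q$ with the sample mean.

We call a cutoff $J$ *admissible* if $\mu_J>\mu_{J+1}$, so that $g_J$ does not depend on the choice of eigenbasis. Only admissible cutoffs are considered. Let $\nu_1>\nu_2>\dots$ be the distinct eigenvalues. The *terms* of the series are
$$v_l=\sum_{j:\,\mu_j=\nu_l}\beta_j\psi_j,\qquad Tv_l=\nu_lv_l. \tag{2}$$
The fields $g_J$ are the partial sums of $\sum_l v_l$.

### 2.2 The Stein Gradient Estimator

The estimator of Li & Turner (2018) uses a ridge penalty in place of truncation. In the formulation of Zhou et al. (2020), its population version is
$$g^\eta=T(T+\eta)^{-1}g=\sum_l\frac{\nu_l}{\nu_l+\eta}\,v_l,\qquad\eta>0. \tag{3}$$

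## 3. Conservative Estimates

We work under two assumptions throughout.

**Assumption 1.** $d\ge2$ and $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$ for a fixed $\sigma>0$.

**Assumption 2.** $q$ has finite Fisher information: $q\in W^{1,1}(\mathbb R^d)$ and $g\in L^2(q)^d$.

Write $a\wedge b=ab^\top-ba^\top$ and $\operatorname{curl}v=\nabla\wedge v$. A smooth field on $\mathbb R^d$ is conservative exactly when its curl vanishes. The fields in (1)–(3) are real analytic, so each curl is either identically zero or nonzero almost everywhere. A nonzero curl is therefore present in the region that carries the data.

### 3.1 From Samples to the Limit

**Proposition 1** (proof in Appendix A). *Fix an admissible $J$. Almost surely, $\hat g_J$ is conservative only if it is identically zero, and $\hat g_J\to g_J$ uniformly, together with first derivatives, as $M\to\infty$.*

Sampling thus creates curl in every nonzero estimate. This curl disappears with more data exactly when $g_J$ is conservative.

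### 3.2 Theoretical Results

We call $q$ *spherical* if it is a function of $|x-c|$ for some $c$. We call it *sub-Gaussian* if $\mathbb E_qe^{a|x|^2}<\infty$ for some $a>0$, and *light-tailed* if this holds for every $a>0$. Lipschitz images of Gaussian noise are sub-Gaussian, and compactly supported densities are light-tailed.

**Theorem 1** (Rigidity of SSGE, proof in Appendix C). *If $q$ is spherical, every term $v_l$ and every $g_J$ is conservative. If $q$ is not spherical, the following hold.*

*(a) Infinitely many terms are not conservative. Hence $g_J$ is not conservative for infinitely many admissible $J$.*

*(b) If $q$ is sub-Gaussian, only finitely many nonzero terms are conservative.*

*(c) If $q$ is light-tailed, at most one nonzero term is conservative.*

The difficulty in Theorem 1 lies in multiple eigenvalues. The partial derivatives of a nonzero function that vanishes at infinity are linearly independent. So a nonzero term from an eigenspace of dimension less than $d$ is never conservative, which settles the case of a simple spectrum.

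This test says nothing when the symmetry group of $q$ acts irreducibly, as it does for i.i.d. symmetric coordinates. Then $\{e:e\cdot v_l\equiv0\}$ is an invariant subspace, so every nonzero term has $d$ independent components. Nor does the test apply to the Stein gradient estimator, which mixes all eigenspaces.

**Theorem 2** (Rigidity of the Stein gradient estimator, proof in Appendix C). *If $q$ is spherical, $g^\eta$ is conservative for all $\eta>0$. Otherwise, the set of $\eta$ for which $g^\eta$ is conservative has no accumulation point in $(0,\infty)$. This set is finite if $q$ is sub-Gaussian, and has at most one element if $q$ is light-tailed.*

### 3.3 Level Sets of Gaussian Convolutions

Both theorems start from one observation. If $v$ is conservative and $Tv=\nu v$, then $qv$ is conservative too, because Gaussian convolution is injective and commutes with curl. Hence $v$ is parallel to $\nabla q$, and all such fields are parallel to one another. Their potentials are Gaussian convolutions with common level sets. For compactly supported data we can describe this situation completely.

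**Theorem 3** (proof in Appendix B). *Let $a_1,a_2$ be linearly independent, real, compactly supported distributions on $\mathbb R^d$, $d\ge2$. Let $\phi_1,\phi_2$ be their convolutions with the same isotropic Gaussian. If $\nabla\phi_1\wedge\nabla\phi_2=0$ on a set of positive measure, then $a_1$ and $a_2$ are radial about a common point.*

Taking $a_2=\Delta a_1$ gives a statement about the heat equation on $\mathbb R^d$. A solution $u$ with compactly supported initial data is radial as soon as $\nabla u$ and $\nabla\partial_tu$ are parallel on an open set at a single positive time.

## 4. Related Work

**Kernel Score Estimators.** Shi et al. (2018) bounded the $L^2(q)$ error of SSGE, and Zhou et al. (2020) obtained rates in a framework covering both (1) and (3). Kernel exponential families (Sriperumbudur et al., 2017) are conservative by construction. Franz et al. (2026) study a different family of kernel fields, used in drifting models, and ask which kernels make them conservative for all distributions. We know of no earlier characterization of the distributions for which (1) or (3) is conservative.

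**Symmetry from Common Level Sets.** The closest analogues of Theorem 3 concern the "Matzoh ball soup" problem. Alessandrini (1990) and Magnanini & Marini (2016) classify temperatures whose level surfaces stay fixed at all times. Kawakami & Sakaguchi (2015) derive symmetry from similar level sets along an infinite sequence of times. Theorem 3 uses one instant, although it is restricted to the whole space and compactly supported data. For planar steady Euler flows, the condition $\nabla\phi\wedge\nabla\Delta\phi=0$ is studied by Gómez-Serrano et al. (2021) and Elgindi et al. (2024) through variational arguments and moving planes. Our proof instead combines a factorization theorem of Eremenko & Rubel (1996) with classical results of Pólya, Wiman and Hardy.

## 5. Examples

### 5.1 Product and Elliptical Distributions

By Maxwell's theorem, a spherical density with independent coordinates is an isotropic Gaussian. So among product densities satisfying Assumption 2, only isotropic Gaussians make every $g_J$ conservative.

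Now consider the kernel $\exp(-|B(x-y)|^2/2)$ with $B$ invertible. A change of variables gives $g_J(x)=B^\top g_J'(Bx)$, where $g'_J$ is computed from the law of $Bx$ with the standard kernel. Every $g_J$ is therefore conservative exactly when $q$ is a function of $|B(x-c)|$. A suitable metric exists only for elliptical $q$. If $q$ has a covariance matrix, $B$ must whiten it up to scale.

### 5.2 One Conservative Eigenfield Is Possible

The proof of Theorem 1(c) shows that all conservative eigenfields of $T$, whether or not they are terms of the score, span at most one dimension. In this form the bound is attained.

**Proposition 2** (proof in Appendix D). *For every even $d\ge4$ there is a compactly supported, non-spherical $q$ satisfying Assumption 2 for which $T$ has a nonzero conservative eigenfield.*

## 6. Conclusion

Under Assumptions 1 and 2, spherical symmetry is the only way for the large-sample SSGE to be conservative at all large cutoffs, or for the population Stein gradient estimator to be conservative on an interval of ridge parameters. We have not decided whether a non-spherical density can have a nonzero conservative $g_J$ at an isolated cutoff. We also do not know whether the bound in Theorem 1(c) holds without a tail condition, or what happens for other kernels.

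## A. Proof of Proposition 1

In the appendices we rescale to $\sigma=1$ and write $k(x)=e^{-|x|^2/2}$, so that $Tf=k*(qf)$. The Fourier transform of $k$ has no zeros, so convolution with $k$ is injective on tempered distributions. Constants $C$ may change from line to line.

*Proof.* We have $\hat g_J=k*\sum_mc_m\delta_{x^m}$ with $c_m\in\mathbb R^d$, and the samples are almost surely distinct. If the curl vanishes, then $\sum_m\nabla\delta_{x^m}\wedge c_m=0$. Testing near $x^m$ gives $e\wedge c_m=0$ for every $e\in\mathbb R^d$, so $c_m=0$.

For convergence we use the operator form of Zhou et al. (2020). On the RKHS $\mathcal H$ of $k$, put
$$\hat T=\frac1M\sum_mk(\cdot-x^m)\otimes k(\cdot-x^m),\qquad \hat\zeta=\frac1M\sum_m\nabla k(\cdot-x^m).$$
By the strong law in Hilbert spaces, $\hat T\to T|_{\mathcal H}$ in Hilbert–Schmidt norm and $\hat\zeta\to Tg$ in $\mathcal H^d$.

Choose a continuous $f$ that equals $1/\mu$ near $[\mu_J,1]$ and $0$ near $[0,\mu_{J+1}]$. For large $M$ we have $\hat g_J=f(\hat T)\hat\zeta$, which converges to $f(T)Tg=g_J$ in $\mathcal H^d$. The norm of $\mathcal H$ controls the uniform norms of a function and its first derivatives. □

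## B. Level Sets of Gaussian Convolutions

We rely on three published results.

**Lemma 1** (Eremenko & Rubel, 1996). *Let $\{f_\alpha\}$ be any family of nonconstant entire functions on $\mathbb C^d$ whose gradients are pairwise linearly dependent at every point. Then there are an entire function $\rho$ and functions $F_\alpha$, holomorphic on $\rho(\mathbb C^d)$, such that $f_\alpha=F_\alpha\circ\rho$.*

We may take the $F_\alpha$ entire. Indeed, by Picard's theorem $\rho$ omits at most one value $a$, and if it does we replace $\rho$ by an entire logarithm of $\rho-a$.

**Lemma 2** (Wiman, see Boas, 1954, Chapter 3; Pólya, 1926). *Let $F$ and $P$ be nonconstant entire functions of one variable.*

*(i) If $F$ is bounded on a curve tending to infinity, its order is at least $1/2$.*

*(ii) If $F$ has positive order and $F\circ P$ has finite order, then $P$ is a polynomial. The order of $F\circ P$ is then $\deg P$ times that of $F$.*

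**Lemma 3** (Hardy, 1933; on $\mathbb R^d$, Sitaram et al., 1995). *Let $\mathcal Ff(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. If $|f(x)|\le Ce^{-b|x|^2/2}$ and $|\mathcal Ff(\xi)|\le Ce^{-b'|\xi|^2/2}$ with $b,b'>0$ and $bb'>1$, then $f=0$.*

Call $\phi=k*a$ a *blur* if $a$ is real and is either a compactly supported distribution, or a function in $L^{d/(d-1)}$ with $\nabla a\in L^1$. Since $|k(x+iy)|=e^{|y|^2/2}k(x)$, a blur extends to an entire function with
$$|\phi(x+iy)|\le Ce^{|y|^2},\qquad \phi(x)\to0\ \text{ as }|x|\to\infty\text{ in }\mathbb R^d. \tag{4}$$

For $f$ bounded on $\mathbb R^d$, define its decay rate
$$r(f)=\sup\{b\ge0: f(x)=O(e^{-b|x|^2/2})\}.$$
A blur satisfies $|\mathcal F\phi(\xi)|\le C|\xi|^Ne^{-|\xi|^2/2}$ on $|\xi|\ge1$ for some $N$. If $r(\phi)>0$, then $\mathcal F\phi$ is also bounded. Lemma 3 therefore gives
$$r(\phi)\le1\quad\text{for every nonzero blur }\phi. \tag{5}$$

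**Lemma 4** (Dichotomy). *Let $\phi$ be a nonzero blur, and let $\mathcal D(\phi)$ be the set of entire $f$ with $\nabla f\wedge\nabla\phi\equiv0$. There is an entire $\rho$ such that every member of $\mathcal D(\phi)$ is an entire function of $\rho$, and one of the following holds:*

*(A) $\rho(x)=(x-c)^\top A(x-c)$ with $c\in\mathbb R^d$ and $A$ real and positive definite;*

*(B) $\rho(x)\to0$ as $|x|\to\infty$ in $\mathbb R^d$.*

*Proof.* Lemma 1, applied to the nonconstant members of $\mathcal D(\phi)$, provides $\rho$. We are free to compose $\rho$ with an invertible affine map of $\mathbb C$. Write $\phi=F\circ\rho$.

*Step 1: $\rho$ has a limit.* Since $d\ge2$, the sets $\{x\in\mathbb R^d:|x|>R\}$ are connected. The cluster set of $\rho$ at real infinity is thus a nonempty connected subset of the Riemann sphere. By (4) it lies in the countable set $F^{-1}(0)\cup\{\infty\}$, so it is a single point. If that point is finite, we subtract it and obtain (B). Assume from now on that $|\rho(x)|\to\infty$.

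*Step 2: $\rho$ is a polynomial of degree at most four.* The function $F$ tends to zero along the image of a real ray, so its order is at least $1/2$ by Lemma 2(i). On each complex line through the origin, $\phi$ has order at most $2$. By Lemma 2(ii), $\rho$ is a polynomial of degree at most $4$ on every such line. Its homogeneous parts of higher degree therefore vanish.

*Step 3: $\rho$ can be taken real.* Since $\phi$ is real on $\mathbb R^d$, it is also an entire function of $\overline{\rho(\bar z)}$. Writing $\rho=\rho_1+i\rho_2$ with real polynomials, we get $\rho_1,\rho_2\in\mathcal D(\phi)$. One of them has the same degree as $\rho$, and equals $\Theta\circ\rho$ with $\Theta$ entire. Restricting to a line on which $\rho$ has full degree shows that $\Theta$ has at most linear growth, so it is affine.

We may thus assume that $\rho$ is real and, after a change of sign, that $\rho\to+\infty$. Its degree is then $2$ or $4$. In degree $2$ the Hessian must be positive definite, which gives (A).

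*Step 4: degree four is impossible.* Choose a real unit vector $e$ and rescale $\rho$ so that $\rho(\zeta e)=\zeta^4+O(|\zeta|^3)$. The entire function $G(s)=F(s^2)$ is even and bounded on $\mathbb R$. For large $s=|s|e^{i\theta}$ with $|\theta|\le\pi/2$, the equation $\rho(\zeta e)=s^2$ has a root $\zeta=\sqrt s+O(1)$. Since $G(s)=\phi(\zeta e)$, (4) gives
$$\log|G(s)|\le|s|\sin^2(\theta/2)+O(|s|^{1/2}). \tag{6}$$
In particular, $G$ has exponential type.

Fix $\epsilon\in(0,\pi/2)$. We have $\sin^2(\epsilon/2)<\epsilon\sin\epsilon$, so by (6) the function $G(s)e^{i\epsilon s}$ is bounded on the ray $\arg s=\epsilon$. This ray divides the upper half-plane into two sectors of opening less than $\pi$. By the Phragmén–Lindelöf principle, $G(s)e^{i\epsilon s}$ is bounded on each sector, and hence is bounded by $\sup_{\mathbb R}|G|$ on the half-plane.

Letting $\epsilon\to0$ and using evenness, we see that $G$ is bounded on $\mathbb C$. Then $\phi$ is constant, a contradiction. □

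**Lemma 5** (Counting). *In case (B), let $\mathcal V\subset\mathcal D(\phi)$ be a real vector space of blurs.*

*(i) If some nonzero $f\in\mathcal V$ has $r(f)>0$, then $\dim\mathcal V<\infty$.*

*(ii) If every $f\in\mathcal V$ has $r(f)\ge1$, then $\dim\mathcal V\le1$.*

*Proof.* A nonzero $f\in\mathcal V$ equals $F_f\circ\rho$, where $F_f$ vanishes at $0$ to some finite order $m(f)\ge1$. Hence
$$|f(x)|\asymp|\rho(x)|^{m(f)}\ \text{ for large real }x,\qquad r(f)=m(f)\,r(\rho). \tag{7}$$
Suppose that two members have the same order. The ratio of their leading coefficients is a limit of real ratios, so it is real. Some nontrivial real combination of the two is then zero or has higher order. Consequently, $\dim\mathcal V$ is at most the number of orders that occur.

In (i) we have $r(\rho)>0$, and (5) bounds every order by $1/r(\rho)$. In (ii), (5) gives $m(f)r(\rho)=1$ for all nonzero $f$, so only one order occurs. □

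In case (A) we translate so that $c=0$ and use the group
$$\Gamma_A=\{O:O^\top AO=A,\ \det O=1\}.$$
It is connected and acts transitively on each ellipsoid $x^\top Ax=t$. If all its elements are orthogonal, these ellipsoids are spheres.

*Proof of Theorem 3.* By analyticity, $\phi_2\in\mathcal D(\phi_1)$. The span of $\phi_1,\phi_2$ has dimension two, and compact support gives $r(f)\ge1$ for each of its members. Lemma 5(ii) excludes (B). Thus (A) holds, and both functions are invariant under $\Gamma_A$.

For $O\in\Gamma_A$, invariance of $\phi_1$ reads
$$\mathcal Fa_1(O^\top\xi)=e^{(|O^\top\xi|^2-|\xi|^2)/2}\,\mathcal Fa_1(\xi).$$
By the Paley–Wiener theorem, $\mathcal Fa_1$ is a nonzero entire function of order at most one. An entire quotient of two such functions has order at most one, so the quadratic exponent vanishes. Every $O\in\Gamma_A$ is therefore orthogonal. Hence $\phi_1,\phi_2$ are radial, and so are $a_1,a_2$ by injectivity. □

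## C. Rigidity of SSGE

For $w\in L^2(q)^d$, the field $Tw$ is entire and
$$|Tw(x+iy)|\le e^{|y|^2/2}\|w\|_{L^2(q)}. \tag{8}$$
So $T$ turns convergence in $L^2(q)$ into locally uniform convergence on $\mathbb C^d$.

**Lemma 6.** *Let $w\in L^2(q)^d$ and suppose that $v=Tw$ is conservative. Then $qw=\nabla h$ for some $h\in L^{d/(d-1)}$, and $v=\nabla\phi$ for the blur $\phi=k*h$. If $\mathbb E_qe^{a|x|^2}<\infty$ with $a>0$, then $r(\phi)\ge a/(1+a)$.*

We call $\phi$ the *potential* of $v$.

*Proof.* We have $k*\operatorname{curl}(qw)=0$, so the $L^1$ field $qw$ is the gradient of some $h\in W^{1,1}_{\rm loc}$. By the Sobolev inequality, $h\in L^{d/(d-1)}$ after subtracting a constant.

For the decay, combine the Cauchy–Schwarz inequality with $|x-y|^2+a|y|^2\ge\frac a{1+a}|x|^2$:
$$|v(x)|^2\le\|w\|_{L^2(q)}^2\int e^{-|x-y|^2}q(y)\,dy\le Ce^{-\frac a{1+a}|x|^2}.$$
Integrating $v$ along rays from infinity gives the same rate for $\phi$. □

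**Lemma 7.** *Infinitely many terms $v_l$ are nonzero. The fields $g^\eta$, $\eta>0$, are linearly independent.*

*Proof.* Suppose that the sum $v=\sum_lv_l$ is finite. Then $v=T(\sum_lv_l/\nu_l)$ and $\nabla q=qv$. Taking the curl gives
$$0=\nabla q\wedge v+q\operatorname{curl}v=q\operatorname{curl}v.$$
By analyticity $v$ is conservative, and by Lemma 6 its potential $\phi$ is bounded. Since $\nabla(qe^{-\phi})=0$, the density is a multiple of $e^\phi$. This is not integrable, a contradiction.

Next, a finite relation $\sum_ic_ig^{\eta_i}=0$ with distinct $\eta_i$ makes the rational function $\sum_ic_i/(\nu+\eta_i)$ vanish at infinitely many points $\nu=\nu_l$. So all $c_i$ are zero. □

To treat both estimators together, let $\mathcal G$ be the linear span of the bounded conservative fields $v$ that satisfy
$$v=T(\alpha v+\alpha'g)\quad\text{for some real }\alpha\ne0\text{ and }\alpha'. \tag{9}$$
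An eigenfield with eigenvalue $\nu$ satisfies (9) with $(\alpha,\alpha')=(1/\nu,0)$. The field $g^\eta$ satisfies it with $(\alpha,\alpha')=(-1/\eta,1/\eta)$.

**Lemma 8.** *Suppose that $q$ is not spherical. Let $v\ne0$ be a conservative solution of (9), with potential $\phi$. Then the potentials of all members of $\mathcal G$ lie in $\mathcal D(\phi)$, and case (B) of Lemma 4 holds. Moreover, $\dim\mathcal G<\infty$ if $q$ is sub-Gaussian, and $\dim\mathcal G\le1$ if $q$ is light-tailed.*

*Proof.* By Lemma 6, $\phi=k*h$ with $\nabla h=\alpha qv+\alpha'\nabla q$. Taking the curl and using $\alpha\neq0$ gives
$$\nabla q\wedge v=0\quad\text{almost everywhere}. \tag{10}$$
The same holds for every conservative solution of (9), and so for every member of $\mathcal G$. Since $\nabla q\ne0$ on a set of positive measure, any two members of $\mathcal G$ are parallel on that set. By analyticity they are parallel on $\mathbb C^d$, which proves the first claim.

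Suppose that (A) holds, with $c=0$. Then $v(x)$ is a nonzero multiple of $Ax$ for almost every $x$. By (10), both $\nabla q$ and $\nabla h$ are parallel to $Ax$ almost everywhere. The group $\Gamma_A$ is generated by the flows of the fields $x\mapsto A^{-1}Sx$ with $S$ antisymmetric, and these fields are orthogonal to $Ax$. Hence $q$, $h$ and $\phi$ are all invariant under $\Gamma_A$.

By the Hausdorff–Young inequality $\mathcal Fh$ is a function, and
$$\mathcal F\phi(\xi)=(2\pi)^{d/2}e^{-|\xi|^2/2}\,\mathcal Fh(\xi).$$
For $O\in\Gamma_A$, both transforms are invariant under $O^\top$. So $|O^\top\xi|=|\xi|$ almost everywhere on $\{\mathcal Fh\ne0\}$, a set of positive measure. Thus $O$ is orthogonal and $q$ is spherical, contrary to assumption.

Case (B) therefore holds, and the dimension bounds follow from Lemmas 5 and 6. □

Without a tail condition, the Gaussian decay needed in Lemma 5 has to come from the eigenvalue equation.

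**Lemma 9.** *Suppose that $q$ is not spherical, that $v_L\ne0$, and that $v_l$ is conservative for all $l\ge L$. Then the potential $\phi$ of $v_L$ has $r(\phi)>0$.*

*Proof.* Let $p=k*q$, so that $p\to0$ at infinity and $\nabla p=Tg=\sum_l\nu_lv_l$. Define
$$V(x)=\max_{l\le L}|v_l(x)|,\qquad S(R)=\sup_{|x|\ge R}V(x),\qquad W(R)=\sup_{|x|\ge R}|x|^2V(x).$$
Let $0<\theta<1$. Splitting the integral $\nu_lv_l=k*(qv_l)$ at $|y|=\theta|x|$ gives
$$V(x)\le C\left[p(x)\,S(\theta|x|)+e^{-(1-\theta)^2|x|^2/2}\right]. \tag{11}$$

*Step 1: $W(R)\to0$.* With $\theta=1/2$, (11) yields $S(R)\le\frac1{16}S(R/2)+Ce^{-R^2/8}$ for large $R$. By iteration $R^3S(R)$ is bounded, and the claim follows.

*Step 2: a bound on $p$.* By (8) and Lemma 8, the field $T(\sum_{l\ge L}v_l)$ is conservative and parallel to $v_L$. Its potential $\tilde\phi$ lies in $\mathcal D(\phi)$ and vanishes at infinity. Case (B) holds, so (7) gives, with $m=m(\phi)$,
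$$|\tilde\phi(x)|\le C|\rho(x)|\le C|\phi(x)|^{1/m}\quad\text{for large }|x|.$$
The functions $\phi$ and $p-\tilde\phi$ vanish at infinity, and their gradients are $v_L$ and $\sum_{l<L}\nu_lv_l$. Integration along rays bounds both functions by $CW(R)$ on $|x|\ge R\ge1$. Hence, for large $R$,
$$p(x)\le CW(R)^{1/m}\quad\text{whenever }|x|\ge R. \tag{12}$$

*Step 3: iteration.* Put $\gamma=1+\frac1{2m}$ and $\theta=\gamma^{-1/2}$. Multiplying (11) by $|x|^2$ and inserting (12), we find $b>0$ such that
$$W(R)\le C\left[W(\theta R)^{1+1/m}+e^{-2bR^2}\right]$$
for large $R$. By Step 1 we can absorb the constant. There is $R_1$ with $W(\theta R_1)<1$ and
$$W(R)\le\tfrac12W(\theta R)^\gamma+\tfrac12e^{-bR^2}\qquad(R\ge R_1). \tag{13}$$
Choose $\delta\in(0,b]$ so that $W(R)\le e^{-\delta R^2}$ on $[\theta R_1,R_1]$. Since $\gamma\theta^2=1$, (13) extends this bound to $[R_1,R_1/\theta]$, and by induction to all larger $R$. As $|\phi(x)|\le CW(|x|)$, we obtain $r(\phi)\ge2\delta$. □

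*Proof of Theorem 1.* Let $q$ be spherical about the origin. The action $w\mapsto Ow(O^{-1}\cdot)$ of the orthogonal group fixes $g$ and commutes with $T$, so it fixes every $v_l$. An invariant field has the form $f(|x|)x$ and is conservative. The same applies to $g_J$ and $g^\eta$.

Now let $q$ be non-spherical. The nonzero conservative terms are linearly independent members of $\mathcal G$, so Lemma 8 proves (b) and (c).

For (a), suppose that all but finitely many terms are conservative. By Lemma 7, $\dim\mathcal G=\infty$ and some index $L$ satisfies the hypotheses of Lemma 9. Lemmas 8, 9 and 5(i) then give $\dim\mathcal G<\infty$, a contradiction. Finally, each term is the difference of two successive partial sums, so infinitely many $g_J$ are not conservative. □

*Proof of Theorem 2.* The spherical case was treated above, so let $q$ be non-spherical. By (8), for each $x$ the function
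$$\eta\mapsto\operatorname{curl}\left[T(T+\eta)^{-1}g\right](x)$$
is meromorphic on $\mathbb C\setminus\{0\}$, with residue $\nu_l\operatorname{curl}v_l(x)$ at $-\nu_l$. If the conservative parameters accumulated in $(0,\infty)$, this function would vanish identically for every $x$. All terms would then be conservative, contradicting Theorem 1(a).

The conservative fields $g^\eta$ are linearly independent members of $\mathcal G$ by Lemma 7. Lemma 8 gives the two remaining bounds. □

## D. Proof of Proposition 2

We use the symmetry class introduced by Bartsch & Willem (1993).

*Proof.* Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$ with $n\ge2$, and put $\Phi(t)=|t|+\frac34|t|^{4/3}$. Let $K$ consist of the functions $h$ with $\int\Phi(h)\le1$ that are invariant under $O(n)\times O(n)$ and change sign when $x'$ and $x''$ are exchanged. This set is weakly compact in $L^{4/3}$.

As $|x|\to\infty$, the average of $k(Ox-y)$ over $O\in O(n)\times O(n)$ tends to zero uniformly in $y$. Since $\|h\|_1\le1$, the functions $k*h$ with $h\in K$ vanish uniformly at infinity. They are also equicontinuous, so weak convergence in $K$ implies uniform convergence of $k*h$.

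The positive definite form $\int h\,(k*h)$ therefore attains a positive maximum at some $h\in K$. Put $u=k*h$. By the Cauchy–Schwarz inequality for this form, $h$ also maximizes $\int fu$ over $f\in K$.

Let $G(t)=\operatorname{sgn}(t)(|t|-1)_+^3$. For $\lambda>0$, the unique pointwise maximizer of $fu-\lambda\Phi(f)$ is $f_\lambda=G(u/\lambda)$. The integral $\int\Phi(f_\lambda)$ decreases continuously from $\infty$ to $0$, so we can choose $\lambda$ to make it $1$. Then $f_\lambda\in K$ and
$$\int\big(hu-\lambda\Phi(h)\big)\ge\int\big(f_\lambda u-\lambda\Phi(f_\lambda)\big).$$
Hence $h=f_\lambda$, and $\phi=u/\lambda$ solves $\lambda\phi=k*G(\phi)$.

Let $q=G'(\phi)/Z$ with $Z=\int G'(\phi)$. Then $\sqrt q$ is Lipschitz and compactly supported, so Assumption 2 holds. Differentiating the equation for $\phi$ gives $T\nabla\phi=(\lambda/Z)\nabla\phi$.

Finally, $q$ is even, so it could be spherical only about the origin. But $q$ vanishes on the cone $|x'|=|x''|$, which meets every sphere centred there. Thus $q$ is not spherical. □
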